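# Exact Kernel Density Classification in High Dimensions via Noise-Based Pruning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Density classification asks whether a kernel density estimate lies above or below a threshold. Threshold-based pruning answers this in $O(n^{1-1/d})$ expected time on regular data, a saving that vanishes as the dimension $d$ grows. We remove the dimension from the exponent. We consider the Gaussian kernel with a fixed bandwidth and $n$ independent samples from an *arbitrary* distribution. Our bounds count real arithmetic operations and hide factors polynomial in $d$ and $\log n$.

Let $T\ge1$ be the threshold, measured in units of one kernel's peak. For any $\eta>0$, after polynomial preprocessing, our randomized algorithm classifies any fixed query exactly in expected time $n^{1/2+\eta}+n/\sqrt T$. Under the Strong Exponential Time Hypothesis, we prove a word-RAM lower bound with matching exponent for every $T=\Theta(n^\gamma)$, $0\le\gamma\le1$. We also compute an exact quantile threshold and all $n$ training labels in expected time $n^{2-\Omega(\gamma)}$, counting the runs in which that threshold is at least $n^\gamma$. If an inverse-polynomial tolerance is allowed, this task is truly subquadratic at every threshold.

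## 1. INTRODUCTION

Outlier detectors and level-set estimators consult a kernel density estimate (KDE) only to learn which side of a threshold a point falls on. Gan and Bailis [10] call this task *density classification*. Their algorithm, tKDC, tightens bounds from a k-d tree until they clear the threshold. When the data and the query come from a sufficiently regular distribution in dimension $d>1$, their analysis gives an exact answer in $O(n^{1-1/d})$ expected time. This saves only a constant factor once $d$ reaches $\log n$, and they observe little speedup beyond about 100 dimensions. Is the advantage of classification over evaluation only a low-dimensional effect?

To see the difficulty, take data uniform on the unit sphere, a query on the sphere, and a threshold equal to the expected density there. The label is decided by sampling noise of relative size at most about $n^{-1/2}$. At that accuracy, estimators costing $1/\varepsilon^2$ are no faster than a scan. For other distributions the noise is far smaller, and two densities may agree except for a tiny residual.

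In this paper we present *noise-adaptive Kernel Density Classification* (nKDC), whose analysis covers every distribution. It rests on two observations.

First, the density can be bounded with an error that scales with its own sampling noise. We subtract a reference function whose sum is known, and estimate the remaining sum with an error controlled by its typical terms. The error is small even when those terms are tiny because of distance or cancellation.

Second, a sum of independent terms rarely lands in a window much narrower than its noise. So these bounds usually clear the threshold, with no margin or smoothness assumption. For thresholds computed from the data, we also need a geometric fact: the difference of two kernels centered at sample points is rarely close to constant on the distribution.

Our contributions are as follows. They assume independent samples and a Gaussian kernel of fixed bandwidth, and $\tilde O$ hides $(d\log n)^{O(1)}$.

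- **Prescribed thresholds.** After polynomial preprocessing, exact classification at $T\ge1$ takes expected time $\tilde O(n^{1/2+\eta}+n/\sqrt T)$. With inverse-polynomial tolerance, the second term disappears (Theorem 1).
- **Quantile thresholds.** The exact threshold and all training labels take truly subquadratic time, preprocessing included, when the threshold is $n^{\Omega(1)}$. With inverse-polynomial tolerance, this holds at every threshold (Theorem 2).
- **Lower bounds.** Under the Strong Exponential Time Hypothesis (SETH), the exponent of $n/\sqrt T$ cannot be improved for arbitrary queries on a word RAM. Exact queries on worst-case data need nearly linear time, and exact training at constant thresholds needs nearly quadratic time (Theorem 3).

These results are asymptotic. The preprocessing exponent in Theorem 1 is very large, and the general subquadratic saving in Theorem 2 is very small.

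Section 2 defines the tasks, Section 3 describes and analyzes nKDC, and Section 4 proves the lower bounds. Section 5 discusses earlier work and Section 6 concludes. Appendix A contains the probabilistic estimates.

## 2. BACKGROUND AND TASK STATEMENT

### 2.1 Kernel Density Estimation

Let $X_1,\dots,X_n$ be independent draws from a distribution $\mathcal D$ on $\mathbb R^d$, with $d\le n$, and let $Y$ denote a fresh draw. The algorithm does not know $\mathcal D$. The bandwidth matrix is arbitrary, but chosen independently of the sample. After a linear change of coordinates we work with

$$k(x,y)=e^{-|x-y|^2},\qquad F(x)=\sum_{i=1}^n k(x,X_i).$$

A threshold $t$ on the normalized KDE with kernel $K_H$ becomes the threshold $T=nt/K_H(0)$ on $F$. Thus $T$ is the effective number of neighbors of a point on the decision boundary.

### 2.2 Density Classification

**Problem 1 (Prescribed Threshold).** Preprocess the sample. Given $x$ and $T$, output HIGH if $F(x)>T$ and LOW otherwise.

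Following [10], the *score* of a training point is $F(X_i)-1$, which omits its own contribution.

**Problem 2 (Quantile Threshold).** Given $p\in(0,1]$, compute the $\lceil pn\rceil$-th smallest score $T_p$, and report which scores exceed it. Then classify fresh queries from $\mathcal D$ against $T_p$.

Both problems are exact. With *tolerance* $n^{-C}$, the threshold may be off by $n^{-C}$, and a point within $n^{-C}$ of the true threshold may receive either label.

### 2.3 Cost Model

Upper bounds count real arithmetic operations, comparisons, evaluations of elementary functions, and uniform or Gaussian random draws. The notation $\tilde O$ hides $(d\log n)^{O(1)}$, with an absolute exponent, and constants depending on the fixed parameters $\eta$ and $C$. We take $n$ sufficiently large.

On *every* dataset, each output of nKDC is correct with probability $1-n^{-5}$ over its coins. Only the running time uses independence of the samples. Expectations are over the sample and the coins, and we write $\mathbb E[\,\cdot\,;\mathcal E]$ for $\mathbb E[\,\cdot\,\mathbf 1_{\mathcal E}]$.

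## 3. nKDC OVERVIEW

**Parameters.** Fix $C\ge60$ and $\eta\in(0,1)$. The index has two size parameters $A$ and $B$, powers of two with $A\ge n^{\Omega(1)}$ and $A^2\le B\le n$. A query runs at a *resolution* $h$, a power of two in $[B/A,B]$.

**References.** A *reference* is either a function $v(y)=|a-y|^2$ or a constant $v\equiv r\ge0$. Given a query $x$ and a reference, put

$$Z(y)=k(x,y)-e^{-v(y)},\qquad z=(Z(X_1),\dots,Z(X_n)).$$

Then $\sum_i z_i$ equals $F(x)-F(a)$ or $F(x)-ne^{-r}$. Let $|z|_{(m)}$ be the $m$-th largest absolute entry of $z$, and define

$$\|z\|_h=\max_{h\le m\le n}\sqrt m\,|z|_{(m)}.$$

This quantity ignores the $h-1$ largest terms and serves as our measure of sampling noise.

**Proposition 1.** There is a constant $\kappa=\kappa(C,\eta)\ge3$ such that any dataset can be indexed in time $\tilde O(nBA^\kappa)$ with the following guarantee. Given $x$, a reference and $h$, all independent of its coins, the index returns an estimate $\hat S$ and a radius $W$. With probability $1-n^{-10}$,

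$$\Big|\hat S-\sum_i z_i\Big|\le W\le\delta_h\|z\|_h+n^{-C},\qquad \delta_h=\tilde O\big(n^{2\eta}\sqrt B/h\big).\tag{1}$$

The term $n^{-C}$ is absent for a constant reference $r\le2\ln n$.

Computing $W$ takes time $\tilde O(n/B+\Lambda)$, and computing $\hat S$ takes time $\tilde O(nh/B+A\Lambda)$. Here $\Lambda=\mathrm{len}(x)+\mathrm{len}(a)$, the second term is omitted for a constant reference, and each $\mathrm{len}(\cdot)$ is a random variable of mean $\tilde O(n/A^3)$.

We take $\delta_h\ge\sqrt B/h$, so that $\delta_h\ge h^{-1/2}$.

**Pseudocode.** Sections 3.1–3.4 prove Proposition 1 and use it to define a routine Bound$(x,h)$, which returns an interval containing $F(x)$. Algorithm 1 uses these intervals. Its stopping rule in Classify is the threshold rule of [10].

```
Algorithm 1  nKDC

function Classify(x, T)
    for h = B/A, 2B/A, ..., B do
        I ← Bound(x, h)
        if I is a single point or T ∉ I then
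            return the label of the midpoint of I
    return the label of F(x), summed directly

function Train(p)
    I_i ← Bound(X_i, B/A) − 1 for every i
    loop
        lo ← the ⌈pn⌉-th smallest lower endpoint
        hi ← the ⌈pn⌉-th smallest upper endpoint
        if lo = hi then break
        replace one I_i ⊇ [lo, hi] by the exact score of X_i
    replace each nondegenerate I_i containing lo by the exact score
    return lo and the labels
```

### 3.1 Bounds via Sketch Tables

We first sort the data by approximate distance from the query. Let

$$L=\lceil(C+3)\ln n\rceil,\qquad U(y)=e^{-|x-y|^2/L},\qquad V(y)=e^{-v(y)/L},$$

so that $Z=U^L-V^L$. Let $\theta\le1/200$ be a constant with $1/\theta$ an integer, to be fixed in Lemma 2.

A *sketch* consists of $O(\theta^{-2}\log A)$ independent vectors $g\sim N(0,(2/L)I)$. The *code* of $x$ records, for each $g$, the point $(\cos\langle g,x\rangle,\sin\langle g,x\rangle)$ rounded to a $\theta/2$-net of the unit circle. There are $A^{O(1)}$ possible codes.

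To estimate $U(y)$, average the inner products of these rounded points with $(\cos\langle g,y\rangle,\sin\langle g,y\rangle)$. The estimate depends on $x$ only through its code. Since $\mathbb E\cos\langle g,x-y\rangle=U(y)$, Hoeffding's inequality shows that it errs by more than $\theta$ with probability at most $A^{-3}$.

Draw one *main* sketch and $\lceil7\log_2n\rceil$ *checking* sketches. The *level* of $y$ is the multiple of $\theta$ in $[0,1]$ nearest to its main estimate. For each checking sketch, and each pair of a main code and a checking code, store the list of data points whose two estimates differ by more than $2\theta$. A query $x$ retrieves one list per checking sketch. Call their members *listed*, and let $\mathrm{len}(x)$ be their total length.

**Lemma 1.** We have $\mathbb E\,\mathrm{len}(x)=\tilde O(n/A^3)$. With probability $1-n^{-20}$, the level of every unlisted data point $y$ is within $4\theta$ of $U(y)$.

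*Proof.* A point enters a list only if one of two estimates errs by more than $\theta$. If its main estimate errs by more than $3\theta$, it stays unlisted only if every checking estimate errs by more than $\theta$. That has probability at most $n^{-21}$. □

For every ordered pair of main codes, partition the data into $O(\theta^{-2})$ *shells* according to the two levels $(\mu,\nu)$. A query with reference point $a$ uses the codes of $x$ and $a$, and the lists of both. A query with a constant reference uses the code of $x$ twice, and replaces $\nu$ by the known value $V$. In either case, unlisted points satisfy

$$|U-\mu|\le4\theta,\qquad|V-\nu|\le4\theta.\tag{2}$$

### 3.2 Local Surrogates

On each shell we factor the cancellation out of $Z$. Write $\hat y=(1,y,|y|^2)\in\mathbb R^{d'}$, where $d'=d+2$.

**Lemma 2.** If $\theta=\theta(C,\eta)$ is small enough, the following can be computed for each shell in $\tilde O(1)$ time:

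- a scale $w\ge0$;
- a function $\ell(y)$ that is linear in $\hat y$;
- a polynomial $P(U,V)$ of degree at most $L$ whose absolute coefficients sum to at most $n^\eta w$.

Wherever (2) holds, the surrogate $G=\ell\cdot P(U,V)$ satisfies

$$|Z-G|\le w|\ell|/n+n^{-C-1},\qquad |Z|\ge n^{-\eta}w|\ell|.\tag{3}$$

The term $n^{-C-1}$ is absent for a constant reference $r\le2\ln n$.

*Proof.* Let $\varphi(t,t')$ be either $(1+t)^L$ or $\int_0^1(1+t)^{sL}(1+t')^{(1-s)L}ds$. On the complex polydisc of radius $b<1$ we have $|\varphi|\le e^{bL}$. By Cauchy's estimate, each Taylor coefficient of total degree $j$ is at most $e^{bL}b^{-j}$ in absolute value.

Truncate $\varphi$ at degree $\beta L$, and substitute $t=U/\mu-1$ and $t'=V/\mu-1$ with $\mu\ge1/3$. Taking $b=\beta$, the absolute coefficients of the result sum to at most

$$(L+1)^2(4e/\beta)^{\beta L}\le n^\eta/2$$

for a small constant $\beta$. Taking $b=1/2$, the truncation error for $|t|,|t'|\le42\theta$ is at most

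$$\sum_{j>\beta L}(j+1)e^{L/2}(84\theta)^j\le e^{-L}$$

once $\theta$ is small. For real $t,t'$ in this range we also have $\varphi\ge(1-42\theta)^L\ge2n^{-\eta}$.

Assume $\mu\ge\nu$; the other case is symmetric up to sign.

*Both terms negligible: $\mu<1/3$.* Then $U,V<1/e$, so $|Z|\le e^{-L}$. Take $w=0$ and $P=0$.

*Possible cancellation: $\mu\ge1/3$ and $\nu\ge\mu-10\theta$.* Take $w=\mu^L$ and $\ell(y)=v(y)-|x-y|^2$. Then $|t|,|t'|\le42\theta$, and

$$Z=\ell\int_0^1U^{sL}V^{(1-s)L}\,ds=w\,\ell\,\varphi(t,t').$$

Let $P$ be $w$ times the truncation of $\varphi$.

*No cancellation: $\mu\ge1/3$ and $\nu<\mu-10\theta$.* Then $V\le(1-2\theta)U$, so $Z\ge U^L/2$. Take $w=\mu^L$ and $\ell=1$. Replace $U^L$ by its truncated expansion about $\mu$. Replace $V^L$ by its truncated expansion about $\nu$ if $\nu\ge1/3$, and by zero otherwise. The error is at most $2e^{-L}$.

This proves (3). For a constant reference $r\le2\ln n$ we have $\max(\mu,\nu)^L\ge n^{-2}$. The first case then cannot occur, and in the third $2e^{-L}\le w/n$. □

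### 3.3 Balanced Subsamples

The function $\ell$ is unknown at preprocessing time. We therefore arrange each shell so that, for every $\ell$, any large value in a subsampled group is matched by many comparably large values elsewhere. We use two known tools.

**Barycentric spanners [3].** Among any $m$ vectors in $\mathbb R^{d'}$, one can find in $\tilde O(m)$ time at most $d'$ vectors such that all $m$ are combinations of them with coefficients in $[-2,2]$.

**Self-balancing walk [2, Theorem 1.1].** Given the Gram matrix of $m\le n$ vectors $\psi_i$ of norm at most 1, one can draw signs $\chi_i$ in $O(m^2)$ time such that, for each fixed $\phi$, with probability $1-n^{-20}$,

$$\Big|\sum_i\chi_i\langle\phi,\psi_i\rangle\Big|=O(\log n)\,|\phi|.$$

(The walk's steps use only inner products, so $\phi$ may be taken as a coordinate direction.) We multiply by a random global sign to make the sum symmetric.

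**Peeling.** Cut each shell into *blocks* of $B$ points, the last possibly smaller. From each block, repeatedly remove a spanner of the remaining lifts $\hat y$, padded to $d'$ points when possible. Call the successive layers $S_1,S_2,\dots$.

At resolution $h$, the first $2h$ layers form the *head* of the block. For $m=2h,4h,\dots$, the layers $S_{m+1},\dots,S_{2m}$ form the *group of index $m$*. Each point $y$ in that group has a coefficient vector $\alpha(y)\in[-2,2]^{d'}$ with respect to $S_m$.

**Halving.** Let $\mathcal H$ be the reproducing kernel Hilbert space of

$$\Gamma(y,y')=\sum_{j=0}^Le^{-j|y-y'|^2/L}.$$

Give each point of a group the feature $\psi(y)=\alpha(y)\otimes\Gamma(y,\cdot)$, which has norm $\tilde O(1)$. Start with unit weights. In each round, pair up the active points and run the walk on the rescaled differences of paired features. In each pair, double the weight of the point selected by the sign and discard the other. An unpaired point keeps its weight and becomes inactive. Stop when at most $h$ points are active.

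The resulting weights $\omega_y$ have $\tilde O(h)$ nonzero entries, each of size $\tilde O(m/h)$. Different groups use independent coins.

A block costs $\tilde O(B^2)$ over all resolutions. Summing over blocks and pairs of codes gives the preprocessing time $\tilde O(nBA^\kappa)$.

### 3.4 Bounding the Density

*Proof of Proposition 1.* Sum $Z$ directly over all heads, and over every block with more than $h$ listed points. Estimate each remaining group by

$$\sum_y\omega_yG(y)+\sum_{y\text{ listed}}\big(Z(y)-G(y)\big).$$

There are $O(n/B)$ blocks, and at most $\Lambda/h$ of them are summed directly. Since $B/h\le A$, the time is $\tilde O(nh/B+A\Lambda)$.

For an estimated group of index $m$, put $H=w\max_{S_m}|\ell|$. Let

$$\Sigma^2=\sum_{\text{estimated groups}}(mH/h)^2.$$

This can be computed in time $\tilde O(n/B+\Lambda)$. We condition on sketches for which (2) holds at every unlisted point.

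*Subsampling error.* Each monomial $U^iV^j$ with $i+j\le L$ is a multiple, by a factor at most 1, of a function $e^{-j'|c-y|^2/L}$ with $j'\le L$. It therefore has norm at most 1 in $\mathcal H$. On a group, $G(y)=\langle\phi,\psi(y)\rangle$, where

$$\phi=\ell|_{S_m}\otimes P(U,V),\qquad|\phi|=\tilde O(n^\eta H).$$

So with probability $1-n^{-20}$, one halving round changes the group's weighted sum by $\tilde O(n^\eta mH/h)$. Given the earlier rounds, these changes are independent and symmetric across groups. Condition on their magnitudes and apply Hoeffding's inequality to their signs. Summing over the $O(\log n)$ rounds, the total error is $\tilde O(n^\eta\Sigma)$ with probability $1-n^{-11}$.

*Surrogate error.* A group has at most $d'm$ points, and $w|\ell|\le2d'H$ on each. There are at most $n/h$ groups, because a group of index $m$ can be charged to the $m/2\ge h$ layers just before it. By (3), the total surrogate error is at most

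$$\sum_{\text{estimated groups}}2d'^2mH/n+n^{-C}\le2d'^2\Sigma+n^{-C}.$$

We may therefore return $W=\tilde O(n^\eta)\Sigma+n^{-C}$, omitting the last term whenever Lemma 2 does.

*Size of the radius.* Consider an estimated group of index $m$. Each of $S_1,\dots,S_m$ spans $S_m$ with coefficients in $[-2,2]$, so each contains a point with $w|\ell|\ge H/(2d')$. At least $m-h\ge m/2$ of these points are unlisted. By (3), they have $|Z|\ge n^{-\eta}H/(2d')$.

Now fix $m$ and sort the estimated groups of that index by decreasing $H$. They lie in distinct blocks. If $H$ belongs to the $i$-th group, then at least $im/2\ge h$ entries of $z$ have magnitude at least $n^{-\eta}H/(2d')$. Hence

$$mH^2\le8d'^2n^{2\eta}\|z\|_h^2/i.$$

Sum over $i$ and the $O(\log n)$ indices $m$, and use $m\le B$. This gives $\Sigma=\tilde O(n^\eta\sqrt B/h)\|z\|_h$, which proves (1). □

The routine Bound computes the radii of several candidate intervals and evaluates only the narrowest. We write $W_h(x)$ for its radius.

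- **For Problem 1,** the candidates use the constant references $r=|x-X_i|^2$ for $i\le\lceil10\log_2n\rceil$.
- **For Problem 2,** call $X_1,\dots,X_A$ *anchors*, and precompute $F$ with its gradient and Hessian at each. Every anchor gives a candidate by serving as the reference point. One more candidate is the quadratic Taylor approximation at the nearest anchor $a$, with radius $n|x-a|^3$. This radius is valid because third directional derivatives of $k$ are less than 6 in absolute value.

In both cases Bound takes time $\tilde O(nh/B)$, plus an overhead of mean $\tilde O(n/A)$. For Problem 2 this uses $An/B\le n/A$ and $\mathbb E\sum_{i\le A}\mathrm{len}(X_i)=\tilde O(n/A^2)$.

### 3.5 Threshold Selection and Accuracy

With probability $1-n^{-5}$, all intervals used in training and in a given query are valid. Classify is then exact. The failure event contributes negligibly to all expectations below.

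Train uses Kahan's strategy for selection from intervals [13]. Let $j=\lceil pn\rceil$. We always have $lo\le T_p\le hi$. At least $j$ intervals start at or below $lo$, and at least $n-j+1$ end at or above $hi$. Some interval does both, so the loop can always proceed. Thus Train finds $T_p$ exactly, and it evaluates only nondegenerate intervals that contain $T_p$. Each evaluation, with its bookkeeping, costs $\tilde O(n)$.

When a tolerance is allowed, replace every interval of radius at most $2n^{-C}$ by its midpoint. This moves each score, and hence the quantile, by at most $2n^{-C}$. The resulting tolerance is $4n^{-C}$, and increasing $C$ by one absorbs the factor 4.

### 3.6 Runtime Analysis

**Theorem 1 (Prescribed thresholds).** Fix $\eta>0$. Let $\mathcal D$ be any distribution, and let $x$ and $T\ge1$ be chosen independently of the sample and the coins. After $n^{O(1)}$ preprocessing, with exponent depending on $\eta$, nKDC solves Problem 1 exactly in expected time

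$$\tilde O\big(n^{1/2+\eta}+n/\sqrt T\big).$$

With preprocessing $\tilde O(n^{1+\eta})$, the bound is $\tilde O(n^{1-c}+n/\sqrt T)$ for some $c=c(\eta)>0$.

With tolerance $n^{-C}$, both bounds hold for every $T$ without the term $n/\sqrt T$. The first preprocessing exponent and $c$ then also depend on $C$.

**Theorem 2 (Quantile thresholds).** The following hold for every $\mathcal D$, every $p$ and every $M\in[1,n]$. The algorithm is not given $M$.

(a) For an absolute constant $c>0$, nKDC solves Problem 2 exactly with

$$\mathbb E[\text{preprocessing and training time};\,T_p\ge M]=\tilde O\big(n^{2-c}+n^2/M^{1/4}\big),$$

$$\mathbb E[\text{query time};\,T_p\ge M]=\tilde O\big(n^{1-c}+n/M^{1/4}\big).$$

(b) With tolerance $n^{-C}$, the two unrestricted expectations are $\tilde O(n^{2-c})$ and $\tilde O(n^{1-c})$ for some $c=c(C)>0$.

(c) For any $\eta>0$, polynomial preprocessing improves the query bound in (a) to $\tilde O(n^{3/4+\eta}+n/M^{1/4})$. Averaged over uniform $p$, it is $\tilde O(n^{1/2+\eta}+n/\sqrt M)$.

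Both theorems follow from bounds on how often an interval is inconclusive. We prove the next two lemmas in Appendix A.

**Lemma 3.** In Problem 1, fix $x$ and $T$, let $W=W_h(x)$, and let $\mathcal E$ be the event $|F(x)-T|\le2W$. Then $\Pr[\mathcal E,\ W>2n^{-C}]=\tilde O(\delta_h)$. If $T\ge1$, then $\Pr[\mathcal E,\ W>0]=\tilde O(\delta_h+T^{-1/2})$.

**Lemma 4.** In Problem 2, let $x,x'$ be independent, each either a non-anchor training point or a fresh draw. Fix $b\in\mathbb R$ and $M\in[1,n]$. Let $W=W_h(x)$, and let $\mathcal E$ be the event $|F(x)-F(x')+b|\le4W$. Then

$$\Pr[\mathcal E,\ W>2n^{-C}]=\tilde O(\delta_h+1/A),$$

$$\Pr[\mathcal E,\ 0<W\le2n^{-C},\ F(x)\ge M-1]=\tilde O(M^{-1/2}+1/A).$$

*Proof of Theorem 1.* Classify goes beyond resolution $h$ only if that resolution is inconclusive. Its next step then costs $\tilde O(nh/B)$, apart from the overhead. The expected time is therefore

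$$\tilde O\Big(\frac nA+\sum_h\frac{nh}B\Pr[h\text{ is inconclusive}]\Big).\tag{4}$$

By Lemma 3, this is $\tilde O(n/A+n^{1+2\eta}/\sqrt B+n/\sqrt T)$. With tolerance, the last term is absent.

For the first claim, take $B=\Theta(n)$ and $A=\sqrt B$, and build the index with $\eta/2$ in place of $\eta$. For the second, build it with $\eta/16$, and take $B=\Theta(n^{\eta/2})$ and $A=\Theta(n^{\eta/(2\kappa)})$. The exact versions use $C=60$. □

*Proof of Theorem 2.* Let $\varepsilon_h=\tilde O(\delta_h+1/A+M^{-1/2})$ be the sum of the bounds in Lemma 4.

*Training.* Let $N$ count the nondegenerate initial intervals that contain $T_p$. None belongs to an anchor, since anchors have Taylor radius zero. If two of these intervals have radii $W\ge W'$, their scores differ by at most $4W$. If also $W\le2n^{-C}$ and $T_p\ge M$, the first point has $F\ge M-1$. Lemma 4 therefore gives

$$\mathbb E[N(N-1);\,T_p\ge M]\le2n^2\varepsilon_{B/A}.$$

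By Cauchy–Schwarz, the expectation in (a) is

$$\tilde O\big(nBA^\kappa+n^2/A+n^2\sqrt{\varepsilon_{B/A}}\big).\tag{5}$$

*Queries.* Given the sample and the index, let $q$ be the probability that a fresh query is inconclusive at resolution $h$. Applying the same argument to two independent queries gives $\mathbb E[q^2;\,T_p\ge M]\le2\varepsilon_h$. Substituting $\sqrt{2\varepsilon_h}$ into (4) yields

$$\tilde O\big(n/\sqrt A+n^{1+\eta}/B^{1/4}+n/M^{1/4}\big).\tag{6}$$

For (a), take $C=60$, $\eta=1/40$, $B=\Theta(\sqrt n)$ and $A=\Theta(n^{1/(4\kappa)})$. Then $\delta_{B/A}=\tilde O(1/A)$, and (5) and (6) give $c=1/(8\kappa)$.

For (b), choose $\eta$, $A$ and $B$ in the same way for the given $C$. Only the first bound of Lemma 4 is needed, and the pair argument applies equally to the perturbed threshold.

For (c), take $B=\Theta(n)$ and $A=\sqrt B$ in (6). If $p$ is uniform, then $T_p$ is the score of a uniformly random training point, which is an anchor with probability $A/n\le1/A$. Lemma 4 with $b=1$ then bounds the probability in (4) by $O(\varepsilon_h)$, with no square root. Finally, halve $\eta$. □

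## 4. LOWER BOUNDS

This section shows what happens when the restrictions in Theorems 1 and 2 are relaxed. We consider randomized word-RAM algorithms that are correct with probability $2/3$ on every dataset. In the hard instances, the dimension, the input bit lengths and the precision needed to determine the answers are all polylogarithmic.

We use two consequences of randomized SETH. For every $\varepsilon>0$, neither of the following can be solved in time $O(N^{2-\varepsilon})$:

- deciding whether two sets of $N$ vectors in $\{0,1\}^{O(\log^2N)}$ contain an orthogonal pair [20];
- finding the closest pair among $N$ points of $\{0,1\}^d$, for a suitable $d=(\log N)^{O_\varepsilon(1)}$ [14].

**Theorem 3.** Assume randomized SETH and fix $\varepsilon>0$. The following hold for the exact problems in polylogarithmic dimension.

(a) Fix $\gamma\in[0,1]$. No algorithm for Problem 1 with polynomial preprocessing has expected query time $O(n^{1-\varepsilon}/\sqrt T)$ for all distributions, queries and thresholds $T=\Theta(n^\gamma)$. On worst-case datasets, none has query time $O(n^{1-\varepsilon})$ at these thresholds.

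(b) Fix $\gamma\in[0,1/4)$ and let $M=\Theta(n^\gamma)$. No algorithm for Problem 2 has $\mathbb E[\text{preprocessing and training time};\,T_p\ge M]=O(n^{2-\varepsilon}/M^4)$ for all $\mathcal D$ and $p$.

*Proof of (a).* Suppose preprocessing takes time $O(n^K)$, with $K\ge1$. Pad an orthogonal vectors instance so that every vector has exactly $s^2$ ones, where $s=O(\log N)$ is a power of two, without changing inner products between the two sets. Split the first set into parts of size $N_0=\lceil N^{1/(2K)}\rceil$. Put

$$n=N_0\lceil\ln N\rceil^2,\qquad m=\lceil n^\gamma/2\rceil+2,\qquad\Delta=\lceil\ln n\rceil.$$

For one part, let $\mathcal D$ put mass $m/n$ at the origin and spread the rest uniformly over the points $-s\Delta a$, with $a$ in the part. For a vector $b$ in the second set, query $x=b/s$. Then $k(x,0)=1/e$ and

$$k(x,-s\Delta a)=w\,e^{-2\Delta\langle a,b\rangle},\qquad w=e^{-1-s^4\Delta^2}.$$

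Let $T$ be $m/e+w/2$, rounded to within $w/4$.

Condition on exactly $m$ samples lying at the origin. This event has probability $\Omega(m^{-1/2})$, so the conditional expected query time is $O(n^{1-\varepsilon})$. The reduction samples from this conditional distribution directly. With probability $1-o(1)$, every vector of the part appears. Non-orthogonal vectors contribute at most $w/n$ in total, so $F(x)>T$ exactly when the part contains a vector orthogonal to $b$.

Repeat $O(\log N)$ times for each part and take majorities. The total expected time is $\tilde O(N^{3/2}+N^2/N_0^\varepsilon)$, a contradiction. The same datasets prove the worst-case claim. □

*Proof of (b).* It suffices to decide whether $N$ distinct Boolean points contain a *close pair*, meaning a pair at squared distance at most a given integer $j\ge1$. Take $M$ to be an integer, let $n=2N(M+1)$, and scale the points by $\Delta=\lceil\ln n\rceil$. Far away, place $N$ dummy locations evenly along a line, with squared spacing between $\Delta^2(j+1/4)$ and $\Delta^2(j+3/4)$. Let $\mathcal D$ be uniform on all $2N$ locations.

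The score of a sampled location is its multiplicity minus one, plus a remainder below 1. The remainders fall in strictly increasing order across the following three classes:

1. original locations with no sampled close partner;
2. dummies with a sampled neighbor on the line;
3. original locations with a sampled close partner.

Suppose $(a,a')$ is a close pair. Draw a sample, and draw $p$ uniformly from $\{1/n,\dots,1\}$. For a given dummy, the following event has probability $\Omega(1/M)$: the dummy and $a$ both have multiplicity $M+1$, and both $a'$ and a neighbor of the dummy are sampled. Given this event, the quantile falls on that dummy with probability $(M+1)/n$. Summing over the dummies gives a success event of probability $\Omega(1/M)$.

On this event $T_p\ge M$, and the original locations of multiplicity $M+1$ labeled HIGH are exactly those with a sampled close partner. There is at least one, and a single scan verifies it.

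If the restricted expected time is at most $\tau$, stopping each trial after $O(M\tau)$ steps preserves success probability $\Omega(1/M)$. So $O(M)$ trials suffice. For $\tau=O(n^{2-\varepsilon}/M^4)$, their total cost is $\tilde O(M^2\tau+Mn)=N^{2-\Omega(1)}$, a contradiction. □

Part (a) uses queries that are not drawn from $\mathcal D$, as Theorem 1 permits. Neither part gives a lower bound for a fixed inverse-polynomial tolerance.

## 5. RELATED WORK

**Density Classification.** The task, the quantile threshold and the stopping rule come from Gan and Bailis [10], who build on the tree bounds of Gray and Moore [11]. Our results target growing dimension. In small fixed dimension, their bounds or the fast Gauss transform [12] can be better. Our exact bounds also weaken as the bandwidth shrinks: under Scott's rule, a fixed smooth density has $T$ of order $n^{4/(d+4)}$. The bounds with tolerance do not depend on $T$.

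**Fast Kernel Density Estimation.** Hashing-based estimators [6, 8] work in high dimension, but pay $1/\varepsilon^2$ for relative error $\varepsilon$. Wagner [19] gives recent additive-error bounds and further references. Phillips and Tai [16] use discrepancy to approximate $F$ within $\tilde O(n/m)$ from $m$ points, and kernel thinning [9] uses repeated halving to reach error $\tilde O(\sqrt n)$ with about $\sqrt n$ points. These tools already suffice when $k(x,Y)$ has constant variance. They give no saving when the noise in $F$ is below one kernel peak.

The closest work to our index is by Charikar, Kapralov and Waingarten [7]. They combine space partitions, low-norm embeddings and discrepancy to obtain $1/\varepsilon$ dependence for polynomially decaying kernels, and they leave the Gaussian open. We follow that general plan. Exact classification needs a different guarantee, namely an error relative to a trimmed, centered row of kernel values.

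**Techniques.** Our sketch tables combine the lookup idea of Kushilevitz, Ostrovsky and Rabani [15] with random Fourier features [17]. Peeling small representative sets to gain robustness appears in [1]. Raising precision until anti-concentration certifies an answer is familiar from smoothed analysis [5], which assumes inputs with bounded densities. Encoding orthogonal vectors in high-precision Gaussian sums follows Backurs, Indyk and Schmidt [4].

## 6. CONCLUSION

For independently sampled data and Gaussian kernels, the threshold rather than the dimension governs the exponent of exact density classification in high dimensions. With polynomial preprocessing, our upper bound and SETH lower bound for prescribed thresholds meet at $n/\sqrt T$. Exact quantile training costs $n^2/T^{\Theta(1)}$ in the same sense. The precise power of $T$ in the latter bound, and a practical index with these guarantees, remain open.

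## APPENDIX

## A. RUNTIME ANALYSIS

### A.1 Three Tools

**Anti-concentration.** We use the Kolmogorov–Rogozin inequality [18]. Suppose a random variable misses every interval of length $\lambda$ with probability at least $q$. Then a sum of $m$ independent copies lies in any given interval of length $s$ with probability

$$O\Big(\frac{1+s/\lambda}{\sqrt{mq}}\Big).\tag{7}$$

**Population noise.** For a fixed function $Z$, define

$$\pi(\lambda)=\Pr[|Z(Y)|\ge\lambda],\qquad\sigma=\sup\big\{\lambda\sqrt{n\pi(\lambda)}:\ \lambda>0,\ n\pi(\lambda)\ge h/20\big\},$$

with $\sigma=0$ if the set is empty. When $\sigma>0$, call $\lambda$ a *witness* if $n\pi(\lambda)\ge h/20$ and $\lambda\sqrt{n\pi(\lambda)}\ge\sigma/2$.

If all but at most two entries of $z$ are independent copies of $Z(Y)$, then with probability $1-n^{-10}$,

$$\|z\|_h\le5\sigma.\tag{8}$$

Indeed, for $m\ge h$, the definition of $\sigma$ gives $n\Pr[|Z(Y)|>\sigma\sqrt{20/m}]\le m/20$. By a Chernoff bound, $m-2$ independent entries exceed this value with probability $2^{-\Omega(m)}$. Now sum over $m\ge h\ge n^{\Omega(1)}$.

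**Dense points have neighbors.** Fix $x$ and $M\ge1$, and condition on at most two training points. Then

$$n\Pr[k(x,Y)\ge1/n]\ge M/20\quad\text{or}\quad\Pr[F(x)\ge M-1]=O(M^{-1/2}).\tag{9}$$

This holds because $F(x)\ge M-1$ requires at least $M-4$ of the remaining points to have kernel value at least $1/n$. If the first alternative fails, a Chernoff bound gives the second.

### A.2 Prescribed Thresholds

*Proof of Lemma 3.* Call $X_i$ *central* if $Z=k(x,\cdot)-k(x,X_i)$ satisfies both $\Pr[Z(Y)\ge0]\ge1/4$ and $\Pr[Z(Y)\le0]\ge1/4$. Each $X_i$ is central with probability at least $1/2$. So one of the $O(\log n)$ references used by Bound is central, except with probability $n^{-10}$. By a union bound, it suffices to fix $i$ and condition on a central value of $X_i$.

An interval of length $\lambda/2$ either lies inside $(-\lambda,\lambda)$ or excludes zero. Hence $Z(Y)$ misses it with probability at least $\pi(\lambda)/4$. By (7),

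$$\Pr[|F(x)-T|\le s]=O\Big(\frac{1+s/\lambda}{\sqrt{n\pi(\lambda)}}\Big).\tag{10}$$

By (1) and (8), outside an event of negligible probability, one of two cases holds whenever $W>0$.

*Case 1: $W\le10\delta_h\sigma$.* Then $\sigma>0$. Apply (10) with a witness $\lambda$ and $s=20\delta_h\sigma$. The probability is $O(h^{-1/2}+\delta_h)=O(\delta_h)$.

*Case 2: $W\le2n^{-C}$ and $k(x,X_i)<n^{-2}$.* The second condition holds because the additive term in (1) is otherwise absent. Here $\mathcal E$ implies $F(x)\ge T-1$. By (9), we may assume $n\Pr[k(x,Y)\ge1/n]\ge T/20$. Then $\lambda=1/(2n)$ has $n\pi(\lambda)\ge T/20$, and (10) with $s=4n^{-C}$ gives $O(T^{-1/2})$.

Only Case 1 is possible when $W>2n^{-C}$. □

### A.3 Kernel Differences Are Rarely Constant

Centering guaranteed that $Z$ takes both signs. This can fail for $Z=k(x,\cdot)-k(x',\cdot)$, so we use the dimension instead. Put

$$\rho=|x-x'|^2,\qquad\bar\rho=\min(\rho,1),\qquad R=(C+2)\ln n,\qquad\xi=c_0/d,$$

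where $c_0$ is a small absolute constant. For $0<\rho\le R$, define

$$\zeta(x,x')=\inf_{\tau\in\mathbb Q}\ \Pr\big[|Z(Y)-\tau|>\xi(|\tau|+\bar\rho e^{-\rho})\big].\tag{11}$$

For $\rho>R$, let $\zeta(x,x')$ be the smaller of $\Pr[|Y-x|^2>R]$ and $\Pr[|Y-x'|^2>R]$.

**Lemma 5.** For independent $x,x'\sim\mathcal D$ and every $q>0$,

$$\Pr[\rho>0,\ \zeta<q]=O(Rd^3q).$$

Consequently $\mathbb E[\zeta^{-1/2};\,\rho>0]=\tilde O(1)$.

*Proof.* If $\rho>R$ and $\zeta<q$, one of the two points lies in a set of mass below $q$ determined by the other. This has probability at most $2q$.

Now suppose $0<\rho\le R$. Call $(x,x')$ *flat at $\tau$* if the probability in (11) is below $q$, and call the values of $Y$ in that event *exceptional*. Call either endpoint *crowded* if the ball of squared radius $\bar\rho/16$ around it has mass at least $q$.

**Claim.** Fix $x'$. Consider the points $x$ that are not crowded and for which $(x,x')$ is flat at some $\tau$, with $\tau\ge0$ or $\rho\le2$. These points have total mass $O(Rd^3q)$.

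To prove the claim, place $x'$ at the origin. Split these points into $O(Rd)$ classes, in each of which $|x|^2$ varies by at most $\xi$. Suppose one class has mass above $2(d+2)^2q$, and draw $d+2$ points from $\mathcal D$ conditioned on that class. By a union bound, with positive probability no drawn point is exceptional for another or lies in another's small ball. Fix such points $x_0,\dots,x_{d+1}$, where $x_0$ has the least norm.

Fix $i\ge1$, and let $\rho$, $\tau$ and $Z$ refer to the pair $(x_i,0)$. With $\ell_i(y)=2\langle x_i,y\rangle-\rho$, we have $Z(y)=e^{-|y|^2}(e^{\ell_i(y)}-1)$. For $j\ne i$, flatness and $\big||x_j|^2-\rho\big|\le\xi$ give

$$e^{\ell_i(x_j)}=1+b+O(\xi)(|b|+\bar\rho),\qquad b=\tau e^\rho.\tag{12}$$

If $\rho\le2$, then $|\ell_i(x_0)|\le3\rho\le6\bar\rho$. So $e^{\ell_i(x_0)}\ge e^{-6}$, and (12) at $j=0$ forces $|b|=O(\bar\rho)$. If $\rho>2$, then $b\ge0$ and $\bar\rho=1$, so the right side of (12) is $(1+b)(1+O(\xi))$. In both cases,

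$$\ell_i(x_j)-\ell_i(x_0)=O(\xi\bar\rho)\qquad(j\ne i).$$

On the other hand,

$$\ell_i(x_i)-\ell_i(x_0)=|x_i|^2-|x_0|^2+|x_i-x_0|^2>\bar\rho/16.$$

For small $c_0$, the $(d+1)\times(d+1)$ matrix with entries $\ell_i(x_j)-\ell_i(x_0)$ is therefore strictly diagonally dominant, and so invertible. But these entries equal $2\langle x_i,x_j-x_0\rangle$, so its rank is at most $d$. This contradiction proves the claim.

Swapping $x$ and $x'$ negates $\tau$. It therefore suffices to bound the probability of being flat at some $\tau\ge0$.

On the small ball around $x$ we have $Z\ge e^{-\bar\rho/16}-e^{-9\bar\rho/16}\ge\bar\rho/4$. If $x$ is crowded, this ball contains a non-exceptional point, so $\tau\ge\bar\rho/5$. Likewise, if $x'$ is crowded, then $\tau\le-\bar\rho/5$. Since $\tau\ge0$, the point $x'$ is not crowded. Three cases remain.

- If $\rho\le2$, apply the claim with $x$ and $x'$ exchanged.
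- If $\rho>2$ and $x$ is not crowded, apply the claim as stated.
- If $\rho>2$ and $x$ is crowded, then $\tau\ge1/5$. Every non-exceptional $Y$ has $k(x,Y)\ge Z(Y)>e^{-2}$. So $\{y:|y-x|^2>2\}$ has mass below $q$ and contains $x'$. This has probability at most $q$.

This proves the tail bound. Integrating it gives the bound on the expectation. □

### A.4 Quantile Thresholds

*Proof of Lemma 4.* Write $\sigma(x,a)$ for the population noise of $k(x,\cdot)-k(a,\cdot)$. Given $x$, the anchors and $x'$ are exchangeable. So except with probability $2/A$, some anchor has $\sigma(x,a)\le\sigma(x,x')$, and some anchor has $|x-a|\le|x-x'|$. Apply (1) and (8) to every anchor. Outside an event of probability $O(1/A)$, we obtain

$$W\le\min\big(5\delta_h\sigma+n^{-C},\ n\rho^{3/2}\big),\qquad\sigma=\sigma(x,x').\tag{13}$$

The right side depends only on $x$ and $x'$, and $W>0$ forces $\rho>0$. Condition on $x$ and $x'$, and let $Z=k(x,\cdot)-k(x',\cdot)$. Then $F(x)-F(x')$ is a constant plus at least $n-2$ independent copies of $Z(Y)$.

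Let $\lambda\ge n^{-C-1}$. We show that $Z(Y)$ misses every interval $J$ of length $\xi\lambda/2$ with probability at least $\pi(\lambda)\zeta$. This is clear if $J\subset(-\lambda,\lambda)$. Otherwise, all points of $J$ have the same sign and magnitude at least $\lambda/2>e^{-R}$. If $\rho\le R$, apply (11) with a rational $\tau\in J$. If $\rho>R$, then $Z(Y)\in J$ forces $Y$ to lie within squared distance $R$ of $x$ when $J$ is positive, and of $x'$ when $J$ is negative. In each case $J$ is missed with probability at least $\zeta$. By (7),

$$\Pr[|F(x)-F(x')+b|\le s]=O\Big(\frac{1+s/(\xi\lambda)}{\sqrt{n\pi(\lambda)\zeta}}\Big).\tag{14}$$

*First bound.* We may assume $\delta_h\le1/10$. If $W>2n^{-C}$, then (13) gives $W\le10\delta_h\sigma$ and $\sigma>2n^{-C}$. A witness therefore has $\lambda\ge n^{-C-1}$. Applying (14) with $s=40\delta_h\sigma$ bounds the probability by $\tilde O(\delta_h\zeta^{-1/2})$.

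*Second bound, when $\rho>16\ln n$.* By (9), we may assume $n\Pr[k(x,Y)\ge1/n]\ge M/20$. Every such $Y$ is at distance at least $3\sqrt{\ln n}$ from $x'$, so $Z(Y)\ge1/(2n)$. Applying (14) with $\lambda=1/(2n)$ and $s=8n^{-C}$ gives $O((M\zeta)^{-1/2})$.

*Second bound, when $0<\rho\le16\ln n$.* By (13), the sum must fall in a fixed window of length

$$8\min\big(2n^{-C},\,n\rho^{3/2}\big)\le16\,n^{(2-C)/3}\bar\rho\le\xi\bar\rho e^{-\rho}.$$

For $\rho\le1$, the first inequality is a weighted geometric mean, and for $\rho>1$ it is immediate. The second uses $C\ge60$ and $d\le n$. By (11), $Z(Y)$ misses every interval of length $\xi\bar\rho e^{-\rho}$ with probability at least $\zeta$. So (7) gives $O((n\zeta)^{-1/2})$, which is $O((M\zeta)^{-1/2})$.

Averaging these estimates over $x$ and $x'$ with Lemma 5 proves both bounds. □
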